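# Sorting to the Gittins order by adjacent interchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long it takes to reach the Gittins order of an $n$-state bandit process by interchanging neighbors in a priority list, when every interchange must be an improvement. This is the simplex method on the achievable region. We show that no such sequence is longer than $2^n-n-1$, and that this bound is attained for every $n$ and every discount factor. Bubble sort needs fewer than $n^3/3$ interchanges, and there are bandits on which every rule needs $n^3/54-O(n^2)$. We deduce that the largest number of Gittins orders on a line of reward functions is exactly $2^n-n$. When the discount factor varies instead, the largest number is $2^{n+O(\log n)}$, and it is NP-complete to decide whether one given state ever has a higher index than another.

**keywords:** bandit problems; Gittins index; interchange argument; extended polymatroid; simplex method

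**ams classification:** 90C40; 90B36; 90C05; 90C31; 52B12

## 1 Introduction

Consider $N$ bandit processes, or arms, on a common finite state space $E$ with $|E|=n\ge2$. One arm is played in each period. If it is in state $i$, it earns $R(i)$ and moves to $j$ with probability $p(i,j)$. The other arms stay where they are. Rewards are discounted by $\alpha\in(0,1)$.

For a single arm $Z(t)$ started at $i$, the Gittins index is

$$\nu(i)=\sup_{\sigma>0}\frac{\mathbb E_i\sum_{t<\sigma}\alpha^tR(Z(t))}{\mathbb E_i\sum_{t<\sigma}\alpha^t},\tag{1.1}$$

where $\sigma$ ranges over positive stopping times. An *order* is a list $\varphi=(\varphi(1),\dots,\varphi(n))$ of the states, highest priority first. It is a *Gittins order* if $\nu$ is nonincreasing along it, and a *strict* Gittins order if $\nu$ is strictly decreasing. Gittins' theorem [7] says that the priority policy of a Gittins order is optimal.

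Frostig and Weiss [6] compare four proofs of this theorem. The first exchanges two consecutive blocks of play when the later one earns at a higher rate. The fourth solves a linear program whose vertices are the priority orders. Read together, they suggest finding the Gittins order by sorting, as follows.

For $U\subseteq E$ and $i\in E$, let $T=\min\{t\ge1:Z(t)\notin U\}\le\infty$, and put

$$A_U(i)=\mathbb E_i\sum_{t<T}\alpha^t,\qquad W_U(i)=\mathbb E_i\sum_{t<T}\alpha^tR(Z(t)),\qquad \rho_U(i)=\frac{W_U(i)}{A_U(i)}.\tag{1.2}$$

The first two quantities are $A_i^{E\setminus U}$ and $W_i^{E\setminus U}$ in [6]. The *prefixes* of $\varphi$ are the sets $U_k=\{\varphi(1),\dots,\varphi(k)\}$, $0\le k\le n$. The *rate* of the state in position $k$ is

$$\rho_k=\rho_{U_{k-1}}(\varphi(k)).$$

It is the reward rate of the block of play which that state initiates. The interchange of positions $k$ and $k+1$ is *improving* if $\rho_{k+1}>\rho_k$. When it is made, we say that $\varphi(k+1)$ *passes* $\varphi(k)$. An *improving sequence* is a succession of improving interchanges.

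We shall see that the Gittins orders are exactly the orders with no improving interchange. Our question is how many interchanges it takes to reach one.

If rates did not depend on the order, this would be ordinary sorting. Every route would then have the same length, at most $\binom n2$. But rates change as the list is rearranged, and two states may pass each other repeatedly. We determine the worst case of both the longest and the shortest route.

**Theorem 1.1 (Longest route)** *In an improving sequence, a set which ceases to be a prefix never becomes a prefix again. Hence the sequence has at most $2^n-n-1$ interchanges. For every $n\ge2$ and $\alpha\in(0,1)$, this bound is attained by a bandit with all $p(i,j)>0$.*

A *sweep* examines the pairs of positions $(n-1,n),(n-2,n-1),\dots,(1,2)$ in turn, and makes each interchange that is improving when examined. *Bubble sort* repeats sweeps.

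**Theorem 1.2 (Shortest route)** *From any order, bubble sort reaches a Gittins order within $\binom n2$ sweeps and with fewer than $n^3/3$ interchanges. For every $n\ge6$ there are a discount factor, a bandit with all $p(i,j)>0$, and an initial order, such that every improving sequence from this order to a Gittins order has at least $n^3/54-O(n^2)$ interchanges.*

The first theorem also answers a question of sensitivity analysis.

**Theorem 1.3 (Lines of rewards)** *Fix $p$, $\alpha$ and reward functions $R^0,R^1$. At most $2^n-n$ strict Gittins orders occur for the rewards $R^0+\lambda R^1$, $\lambda\in\mathbb R$. This bound is attained for every $n\ge2$ and $\alpha\in(0,1)$.*

Section 2 studies a single interchange and identifies it with a simplex pivot. Section 3 proves the three theorems. Section 4 extends the construction to a varying discount factor, and Section 5 discusses the results. Three supporting proofs are in Appendix A.

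**bibliographic note:** The greedy calculation of the index goes back to Klimov [13]. The description of the achievable region as an extended polymatroid is due to Bertsimas and Niño-Mora [3]. Exponentially long simplex paths and parametric paths for general linear programs were found by Klee and Minty [12] and Murty [14]. Allman, Lo and McCormick [1] found exponentially many optimal cuts in a monotone minimum cut problem with two parameters. This is the closest analog we know to the lower bound in Theorem 1.3.

In the other direction, Foniok, Fukuda, Gärtner and Lüthi [5] show that all pivot paths have linear length for K-matrix complementarity problems. These include the stopping problem of one arm at one fixed charge. Hersh [8] asks which polytopes and objectives have the property that monotone paths never revisit a facet, and Theorem 1.1 supplies a new family. Katehakis and Rothblum [9] study the dependence of the index on $\alpha$ near 1. We know of no earlier study of the number of improving interchanges for bandits.

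**Remark** Sections 2.1–2.3 restate known material in the form we need. Lemma 2.1 is the state elimination step of Tsitsiklis [18] and Sonin [16]. Viewing indices as slopes in a plane of work and reward follows Niño-Mora [15]. The use of the tent map to obtain many oscillations from few positive parts is borrowed from Telgarsky [17].

## 2 Preliminary: Studying a single interchange

### 2.1 Adding one state

Write $z_U(i)=(A_U(i),W_U(i))$, a plane vector of slope $\rho_U(i)$. Write $U+i$ for $U\cup\{i\}$.

**Lemma 2.1** *Let $i\notin U$. For every $l\in E$ there is $\gamma\ge0$ such that*

$$z_{U+i}(l)=z_U(l)+\gamma\,z_U(i).\tag{2.1}$$

*In particular $\rho_{U+i}(i)=\rho_U(i)$, and*

$$\rho_{U+i}(l)=\theta\rho_U(l)+(1-\theta)\rho_U(i)\quad\text{for some }\theta\in(0,1].\tag{2.2}$$

**Proof.** With $T$ as in (1.2), let $q_l=\mathbb E_l[\alpha^T;\,T<\infty,\ Z(T)=i]\le\alpha$. The strong Markov property gives $z_{U+i}(l)=z_U(l)+q_lz_{U+i}(i)$. Taking $l=i$ gives $z_{U+i}(i)=z_U(i)/(1-q_i)$. So (2.1) holds with $\gamma=q_l/(1-q_i)$, and (2.2) follows by taking slopes. ■

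**Corollary 2.2** *Let $i$ be immediately ahead of $j$, and let $U$ be the set of states ahead of both. The rate of $j$ minus the rate of $i$ has the sign of $\rho_U(j)-\rho_U(i)$. An improving interchange does not decrease the rate of any state.*

**Proof.** The rates of $i$ and $j$ are $\rho_U(i)$ and $\rho_{U+i}(j)$ before the interchange, and $\rho_{U+j}(i)$ and $\rho_U(j)$ after it. The other rates are unchanged. Both claims follow from (2.2). ■

### 2.2 The fixed charge equation

For a charge $m$ per play, let $y_m(i)=\sup_{\sigma>0}\mathbb E_i\sum_{t<\sigma}\alpha^t(R(Z(t))-m)$. By discounted dynamic programming, $y_m$ is the unique solution of

$$y(i)=R(i)-m+\alpha\sum_jp(i,j)\,y(j)^+,\qquad i\in E.\tag{2.3}$$

The denominators in (1.1) lie in $[1,1/(1-\alpha)]$, so

$$\operatorname{sign}y_m(i)=\operatorname{sign}(\nu(i)-m).\tag{2.4}$$

**Proposition 2.3** *An order is a Gittins order if and only if it has no improving interchange. In that case the rate of every state equals its index.*

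The proof is in Appendix A.

### 2.3 Interchanges as simplex pivots

For any order and any $l=\varphi(r)$,

$$R(l)=\rho_1+\sum_{k<r}(\rho_{k+1}-\rho_k)A_{U_k}(l).\tag{2.5}$$

To see this, put $e_k=W_{U_{k-1}}(l)-\rho_kA_{U_{k-1}}(l)$. Then $e_1=R(l)-\rho_1$ and $e_r=0$. By (2.1),

$$e_k=W_{U_k}(l)-\rho_kA_{U_k}(l)=e_{k+1}+(\rho_{k+1}-\rho_k)A_{U_k}(l),$$

and summing gives (2.5).

Fix the initial states of the arms. Let $x^\pi_i$ be the expected discounted number of plays in state $i$ under a policy $\pi$. We use the following result of [3]; see also [6, Theorems 3.2 and 3.4]. There are constants $b(S)$ such that, with $\Delta_U(x)=\sum_{i\notin U}A_U(i)x_i-b(E\setminus U)$, the set of all $x^\pi$ is

$$\mathbb X=\Big\{x\ge0:\ \sum_ix_i=\tfrac1{1-\alpha},\quad \Delta_U(x)\ge0\ \text{ for }\emptyset\ne U\ne E\Big\}.$$

This *achievable region* is the convex hull of the vectors $x^\varphi$ of the priority policies. Moreover, $\Delta_U(x^\pi)=0$ if and only if, almost surely, $\pi$ never plays a state outside $U$ while some arm is in $U$.

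**Proposition 2.4** *Suppose that $p$ is irreducible and that every state is initially occupied by some arm. Then $\mathbb X$ is a simple polytope of dimension $n-1$, with $n!$ vertices and $2^n-2$ facets. The facet $\Delta_U=0$ contains $x^\varphi$ exactly when $U$ is a prefix of $\varphi$. The edges correspond to adjacent interchanges. An interchange strictly increases the expected discounted reward exactly when it is improving.*

The proof is in Appendix A. The counting arguments below involve only $p$, $R$ and $\alpha$, and do not need these extra hypotheses.

### 2.4 Moving along a line of rewards

Call the line $R^0+\lambda R^1$ *generic* if the indices are distinct for all but finitely many $\lambda$, and take $n-1$ distinct values at each exceptional $\lambda$.

**Proposition 2.5** *Given $p,\alpha,R^1$, the line is generic for a dense set of $R^0$. On a generic line, the successive strict Gittins orders, as $\lambda$ increases, form an improving sequence for the reward $R^1$.*

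**Proof.** For a fixed order, the map $R\mapsto(\rho_1,\dots,\rho_n)$ is linear. By (2.5) it is a bijection. By Proposition 2.3, rewards with tied indices therefore lie in finitely many hyperplanes $H$. Likewise, rewards with at most $n-2$ distinct indices lie in finitely many subspaces $L$ of codimension two. The line is generic whenever $R^0$ avoids all the proper subspaces $H$ and $L+\mathbb RR^1$.

By (1.1), $\nu$ is continuous in $R$. So the Gittins order is constant between exceptional values, and the orders on the two sides of an exceptional value are both Gittins orders at that value. If they differ, they differ by the interchange of the tied pair.

Suppose that $j$ moves ahead of $i$ there, and let $U$ be the set ahead of both. By Corollary 2.2 and Proposition 2.3, the affine function $\lambda\mapsto\rho_U(j)-\rho_U(i)$ changes from negative to positive. Its slope is therefore positive. This slope is $\rho_U(j)-\rho_U(i)$ computed for $R^1$. ■

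## 3 The proofs

### 3.1 Upper bound on the longest route: A rising polygon

Assign to each set $U$ the point

$$\zeta(U)=\sum_{l\in U}z_U(l)\in\mathbb R^2.$$

For $i\notin U$, applying (2.1) to each term gives

$$\zeta(U+i)-\zeta(U)=\kappa\,z_U(i)\quad\text{for some }\kappa\ge1.$$

Hence the polygonal line through $\zeta(U_0),\dots,\zeta(U_n)$ is the graph of a function $f_\varphi$ on $[0,n/(1-\alpha)]$. Its successive slopes are $\rho_1,\dots,\rho_n$.

Suppose that $j$ passes $i$, with $U$ ahead of both. The polygon changes only between $\zeta(U)$ and $\zeta(U+i+j)$, where the vertex $\zeta(U+i)$ is replaced by $\zeta(U+j)$. The two old slopes strictly increase, so the old vertex lies strictly below the chord joining these two points. By Corollary 2.2 the two new slopes strictly decrease, so the new vertex lies strictly above the chord.

Thus $f_\varphi$ is pointwise nondecreasing along an improving sequence, and $\zeta(U+i)$ lies strictly below every later polygon. The point of a prefix always lies on the polygon, so $U+i$ is never a prefix again.

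Each interchange discards one prefix. The discarded sets are distinct, and none is among the $n+1$ prefixes of the last order. There are therefore at most $2^n-n-1$ interchanges.

For the upper bound in Theorem 1.3, choose one value of $\lambda$ for each strict order on the line. All these orders survive a small change of $R^0$, so we may take the line to be generic. By Proposition 2.5 they then belong to one improving sequence, which contains at most $2^n-n$ orders. ■

### 3.2 Attaining the bound: Comparison with a reference state

The coefficients $p(i,j)$ in (2.3) are nonnegative. Subtracting the equation of a reference state, at its own index, removes this restriction.

**Lemma 3.1** *Let $r_k$ and $w_{kj}$ be real numbers, for $1\le k\le n-1$ and $1\le j<k$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\sum_{k,j}|w_{kj}|<1/n$. On $E=\{1,\dots,n\}$, put $R(n)=0$ and $p(n,j)=1/n$ for all $j$. For $k<n$, put $R(k)=\varepsilon^kr_k$ and*

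$$p(k,j)=\frac1n+\begin{cases}\varepsilon^{k-j}w_{kj},&j<k,\\0,&k\le j<n,\\-\sum_{l<k}\varepsilon^{k-l}w_{kl},&j=n.\end{cases}$$

*Then $p$ is a positive stochastic matrix. For every $\alpha\in(0,1)$ and $k<n$, the difference $\nu(k)-\nu(n)$ has the sign of $Y_k$, where*

$$Y_k=r_k+\alpha\sum_{j<k}w_{kj}Y_j^+.\tag{3.1}$$

**Proof.** The rows sum to one, and the choice of $\varepsilon$ makes the entries positive. Let $y=y_m$ with $m=\nu(n)$, so that $y(n)=0$. Subtracting equation (2.3) for $n$ from that for $k$ gives

$$y(k)=\varepsilon^kr_k+\alpha\sum_{j<k}\varepsilon^{k-j}w_{kj}\,y(j)^+.$$

By induction $y(k)=\varepsilon^kY_k$. Now apply (2.4). ■

Define the tent map iterates

$$t_1(\lambda)=\lambda,\qquad t_{k+1}(\lambda)=2|t_k(\lambda)|-1.$$

For any $d$, every pattern of strict signs of $(t_1,\dots,t_d)$ occurs for some $\lambda\in(-1,1)$. Indeed, take $t_d=\pm\frac12$ and work backwards by $t_k=\pm(1+t_{k+1})/2$. Also, since $|t|=2t^+-t$, there are constants $a_k,a'_k,a_{kj}$ such that

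$$t_k=a_k+a_k'\lambda+\sum_{j<k}a_{kj}t_j^+.\tag{3.2}$$

Fix $\alpha$, and apply Lemma 3.1 with $w_{kj}=a_{kj}/\alpha$ and $r_k=a_k+a_k'\lambda$. This gives one matrix $p$ and a line of rewards $R^0+\lambda R^1$, with $Y_k=t_k(\lambda)$. Hence for every $U\subseteq\{1,\dots,n-1\}$ there is a value $\lambda_U$ at which

$$\nu(k)>\nu(n)\quad(k\in U),\qquad \nu(k)<\nu(n)\quad(k\notin U+n).$$

These inequalities survive small changes of $R^0$ and of the $\lambda_U$. We may therefore assume that the line is generic and that no $\lambda_U$ is exceptional. Both $U$ and $U+n$ are prefixes of the Gittins order at $\lambda_U$.

All $2^n$ subsets of $E$ thus appear as prefixes in the improving sequence of Proposition 2.5. The first order supplies $n+1$ of them, and each interchange supplies one more. So there are $2^n-n-1$ interchanges and $2^n-n$ distinct strict orders. This completes the proofs of Theorems 1.1 and 1.3. ■

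### 3.3 Upper bound on the shortest route: Bubble sort

By Lemma 2.1, $\rho_k=\rho_{U_k}(\varphi(k))$. Call position $k$ *settled* if, for every $r\ge k$, the state $\varphi(r)$ minimizes $\rho_{U_r}$ over $U_r$.

*Step 1: Settled positions take part in no further interchange.* Suppose that $\rho_r>\rho_{r-1}$. By (2.2), for some $\theta>0$,

$$\rho_{U_r}(\varphi(r-1))=\theta\rho_{r-1}+(1-\theta)\rho_r<\rho_r.$$

So $\varphi(r)$ does not minimize $\rho_{U_r}$ over $U_r$. Thus every improving interchange is between unsettled positions, and it leaves settled positions settled. If all positions are settled, the order is a Gittins order by Proposition 2.3.

Otherwise, let $k\ge2$ be the last unsettled position at the start of a sweep. The set $V=U_k$ will not change again. Let $m=\min_{l\in V}\rho_V(l)$, and call the states of $V$ which attain this minimum *minimal*.

*Step 2: A minimal state $i$ has rate at most $m$.* The function $G(l)=W_V(l)-mA_V(l)$ is nonnegative on $V$ and vanishes at $i$. Let $U\subseteq V$, and let $T$ be as in (1.2). The strong Markov property gives

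$$0=G(i)=W_U(i)-mA_U(i)+\mathbb E_i\big[\alpha^TG(Z(T));\,T<\infty,\ Z(T)\in V\big].$$

The last term is nonnegative, so $\rho_U(i)\le m$.

*Step 3: Until position $k$ is settled, each sweep moves the last minimal state down by one.* Let this state be in position $r<k$. The state in position $k$ is not minimal, so its rate exceeds $m$.

Just after a pair $(s,s+1)$ is examined, the rate in position $s$ is at least the rate which position $s+1$ had just before. If there was an interchange this is Corollary 2.2, and otherwise it holds by definition. Hence, when $(r,r+1)$ is examined, the rate in position $r+1$ exceeds $m$. By Step 2 the minimal state is passed. It stays in position $r+1$ for the rest of the sweep.

Position $k$ is therefore settled within $k-1$ sweeps, each with at most $k-1$ interchanges. In total there are at most $\binom n2$ sweeps and at most $\sum_{k=2}^n(k-1)^2<n^3/3$ interchanges. ■

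### 3.4 Lower bound on the shortest route: Forced leapfrogging

We construct two large groups of states which must pass through each other many times. There are *gates* $g_1,\dots,g_K$, *helpers* $h_0,\dots,h_K$, and two groups $C_0,C_1$ of *clients*. A client needs a suitable helper ahead of it in order to pass a gate, and the helpers serve the two groups alternately. Put $M=K+2$ and

$$v_t(s)=M\min(s,t+1)+K+1-t,\qquad 0\le t\le K,\quad 1\le s\le K+1.$$

**Lemma 3.2** *There are $\alpha$, $R$ and a positive matrix $p$ for which each rate listed below differs by less than $\frac12$ from the stated integer, called its nominal value. In (b) and (c), $U$ is any set whose gates are exactly $g_s,\dots,g_K$, where $s=K+1$ means no gates.*

*(a) For every $U$, the nominal value of $\rho_U(g_t)$ is $Mt$.*

*(b) The nominal value of $\rho_U(h_t)$ is $v_t(s)$.*

*(c) For $c\in C_e$, the nominal value of $\rho_U(c)$ is $v_t(s)$, where $t$ is the largest number with $t\equiv e\pmod2$ and $h_t\in U$. If there is no such $t$, it is $0$.*

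The proof is in Appendix A. Start from the order

$$g_K,\dots,g_1,\quad h_0,\quad C_1,\quad C_0,\quad h_1,\dots,h_K,$$

with each group listed arbitrarily. Consider any improving sequence from this order to a Gittins order. A state cannot pass one of larger nominal rate. By Corollary 2.2, nominal rates never decrease.

By (a), the gates keep their relative order. Say that a helper or client has *level* $s$ if the gates ahead of it are $g_s,\dots,g_K$. All levels are initially 1. The nominal rate of a helper or client is never a positive multiple of $M$. So once it passes $g_s$, its nominal rate exceeds $Ms$ forever, and $g_s$ cannot pass it back. Consequently levels never decrease, and

$$\text{a helper or client of nominal rate less than }Mt\text{ has level at most }t.\tag{3.3}$$

Fix $c_0\in C_0$ and $c_1\in C_1$, and write $c_t$ for $c_{t\bmod2}$.

*Step 1: If $t<u$, then $h_u$ stays behind $h_t$ while the level of $h_u$ is at most $t+1$.* It starts behind $h_t$. When the two are adjacent they have a common level $s$, and $v_u(s)<v_t(s)$ for $s\le t+1$.

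*Step 2: If $1\le t\le u$, then $h_u$ stays behind $c_{t-1}$ while the level of $h_u$ is at most $t$.* Fix $t$, and suppose otherwise. Take the first interchange in which some $h_u$ with $u\ge t$ passes $c_{t-1}$ at a level $s\le t$.

Just before it, $h_{t-1}$ is ahead of $h_u$ by Step 1, and hence ahead of $c_{t-1}$. No helper numbered $t$ or higher is ahead of $c_{t-1}$, since it would have passed $c_{t-1}$ earlier, at a level at most $s$. By (c), the nominal rate of $c_{t-1}$ is then $v_{t-1}(s)>v_u(s)$, a contradiction.

*Step 3: The states $c_0$ and $c_1$ are interchanged at least $K$ times.* For $1\le t\le K$, let $\tau_t$ be the first interchange in which some $h_u$ with $u\ge t$ passes $c_t$. Before $\tau_t$, the nominal rate of $c_t$ is either $0$ or $v_{t'}(s)$ for some $t'\le t-2$. It is thus at most $M(t-1)+K+1<Mt$. By (3.3),

$$\text{before }\tau_t,\text{ the level of }c_t\text{ is at most }t.\tag{3.4}$$

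The interchange $\tau_t$ does occur, because the final rate of $c_t$ is $\nu(c_t)\ge\rho_{\{h_t\}}(c_t)>Mt$.

Just before $\tau_t$, the helper $h_u$ is immediately behind $c_t$, so its level is at most $t$. By Step 2 it is behind $c_{t-1}$. Therefore $c_{t-1}$ is ahead of $c_t$ at this moment.

Now let $t\ge2$. At $\tau_t$ the helper passes $c_t=c_{t-2}$. By Step 2 with $t-1$ in place of $t$, its level is at least $t$. The state $c_{t-1}$ is ahead of it, and so also has level at least $t$. By (3.4), $\tau_{t-1}$ has already occurred.

Hence $\tau_1<\dots<\tau_K$. The leader of the pair is $c_1$ initially, $c_0$ at $\tau_1$, $c_1$ at $\tau_2$, and so on. This proves Step 3.

The pair $c_0,c_1$ was arbitrary, so the sequence has at least $K|C_0||C_1|$ interchanges. Take $K=\lfloor n/6\rfloor$, and divide the remaining $n-2K-1$ states as evenly as possible between the two groups. Then $K|C_0||C_1|=n^3/54-O(n^2)$. This completes the proof of Theorem 1.2. ■

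## 4 Extension to a varying discount factor

Lemma 3.1 holds for all $\alpha$ at once. This allows the discount factor to take over the role of $\lambda$.

### 4.1 The number of Gittins orders

**Theorem 4.1** *For fixed $p$ and $R$, at most $n^32^{n-2}+1$ strict Gittins orders occur as $\alpha$ ranges over $(0,1)$. For every $n\ge3$ and every open interval $I\subseteq(0,1)$, there is an $n$-state bandit with at least $2^{n-2}$ strict Gittins orders for $\alpha\in I$.*

**Proof.** Let $p_{UU}$ be the restriction of $p$ to $U$. By Cramer's rule, multiplying $A_U(i)$ and $W_U(i)$ by $\det(\mathrm{Id}-\alpha p_{UU})>0$ gives polynomials in $\alpha$ of degree at most $|U|$. So $\rho_U(j)-\rho_U(i)$ has the sign of a polynomial of degree at most $2n$.

There are $\binom n2 2^{n-2}$ choices of $U$ and a pair $\{i,j\}$ disjoint from it. The polynomials which are not identically zero have at most $n^32^{n-2}$ roots in all. Between roots the set of Gittins orders is constant, by Corollary 2.2 and Proposition 2.3. A strict Gittins order persists on an open set of $\alpha$, so the upper bound follows.

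For the lower bound, fix $\alpha_0\in I$ and $\Lambda>0$. With the constants of (3.2), apply Lemma 3.1 to

$$Y_1=\Lambda,\qquad Y_{k+1}=a_k-a_k'\Lambda\alpha_0+\alpha\Big(a_k'Y_1^++\sum_{j<k}\frac{a_{kj}}{\alpha_0}Y_{j+1}^+\Big),\qquad 1\le k\le n-2.$$

At $\alpha=\alpha_0+\lambda/\Lambda$, induction on $k$ shows that $Y_{k+1}\to t_k(\lambda)$ as $\Lambda\to\infty$. So for large $\Lambda$, all $2^{n-2}$ patterns of strict signs of $\nu(k)-\nu(n)$, $2\le k\le n-1$, occur within $I$. Choose one discount factor for each pattern. A small change of $R$, avoiding finitely many hyperplanes, preserves the patterns and makes all these orders strict. ■

### 4.2 Comparing two states

**Theorem 4.2** *Given rational $p$ and $R$ and states $i,j$, it is NP-complete to decide whether $\nu(i)>\nu(j)$ for some $\alpha\in(0,1)$.*

**Proof.** For membership in NP, guess an order. By Proposition 2.3, we must check whether for some $\alpha\in(0,1)$ its rates are nonincreasing and the rate of $i$ exceeds that of $j$. These are sign conditions on $O(n)$ polynomials in one variable, of degree at most $2n$, whose coefficients can be computed in polynomial time. Such a system is decidable in polynomial time by real root isolation [2, Chapter 10].

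For hardness, consider a program $q_1=1,\ q_2=\alpha,\ q_3,\dots,q_s$. Each $q_l$ with $l\ge3$ is either a rational linear combination of earlier terms or the positive part of an earlier term. We put it in the form (3.1) by arranging the $Y$'s in layers $l=2,\dots,s$. Layer $l$ consists of

$$\pm\alpha^{l-2}q_1,\ \dots,\ \pm\alpha^{l-2}q_l.$$

Layer 2 consists of $\pm1$ and $\pm\alpha\cdot1^+$, which have the required form. Since $q=q^+-(-q)^+$, each member of a later layer is $\alpha$ times a fixed linear combination of positive parts from the preceding layer. Lemma 3.1 now gives, in polynomial time, a bandit with states $i,j$ such that

$$\operatorname{sign}(\nu(i)-\nu(j))=\operatorname{sign}q_s(\alpha)\quad\text{for all }\alpha\in(0,1).$$

Given a 3-SAT formula, represent its $k$th variable by $t_k(2\alpha-1)$, and the negation by $-t_k(2\alpha-1)$. Let $q_s$ be the minimum over clauses of the maximum of the literals in the clause. Since $\max(a,b)=a+(b-a)^+$, it has a program of polynomial size.

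If $q_s(\alpha)>0$, the signs of the $t_k$ give a satisfying assignment. Conversely, every pattern of strict signs occurs, so a satisfying assignment gives an $\alpha$ with $q_s(\alpha)>0$. ■

## 5 Discussion

### 5.1 Comments on the achievable region

In the setting of Proposition 2.4, Theorem 1.1 says that no simplex path returns to a facet it has left. The number $2^n-n-1$ is the number of facets minus the dimension, which is the Hirsch bound. Every monotone path obeys it, and the path of Section 3.2 meets every facet.

This property does not follow from the definition of an extended polymatroid. Consider

$$x\ge0,\quad x_1+x_2+x_3=7,\quad x_1+x_2\ge1,\quad 5x_1+2x_3\ge10,\quad 5x_2+2x_3\ge10.$$

The six orders give the feasible points

$$(2,5,0),\ (0,2,5),\ (0,1,6),\ (1,0,6),\ (2,0,5),\ (5,2,0).$$

Along this path $x_1-x_2$ increases five times, whereas a three-state bandit allows at most four improving interchanges. The extra structure in a bandit is (2.1), which lets one point $\zeta(U)$ serve every order with prefix $U$.

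### 5.2 Comments on the constructions

When $p$ is the uniform matrix, $\rho_U(j)-\rho_U(i)$ has the sign of $R(j)-R(i)$, and we have ordinary sorting. The extremal bandits of Section 3.2 can be taken arbitrarily close to this matrix.

The comparison with a reference state in Lemma 3.1 is related to the restart formulation of Katehakis and Veinott [10]. The recursion (3.1) is a feedforward ReLU network, and reductions from 3-SAT to questions about such networks are familiar [11]. The lemma shows that a Gittins order records the signs in any such network exactly.

Theorem 1.3 also bears on bandits with a side constraint, as studied in [4]. In the setting of Proposition 2.4, the optimal value for the reward $R^0+\lambda R^1$ can have $2^n-n$ linear pieces as a function of the multiplier $\lambda$. Tracing the whole tradeoff between two rewards can thus take exponentially many pivots.

### 5.3 Remaining questions

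Theorem 1.2 leaves the constant between $1/54$ and $1/3$. Its lower bound uses a discount factor that depends on $n$. We do not know whether cubically many interchanges can be forced when $\alpha$ is fixed.

## A Proofs of supporting results

**Proof of Proposition 2.3.** In a Gittins order the rate of each state equals its index [6, equation (2.10)]. So the rates are nonincreasing, and no interchange is improving.

Conversely, suppose that $\rho_1\ge\dots\ge\rho_n$. Fix $k$, and put $m=\rho_k$. For $l=\varphi(r)$ we compare $\rho_{U_k}(l)$ with $m$.

If $r\le k$, repeated use of (2.2) shows that $\rho_{U_k}(l)$ is an average of $\rho_r,\dots,\rho_k$. It is therefore at least $m$, and equals $m$ when $r=k$.

If $r>k$, we claim that $\rho_{U_s}(l)\le\rho_{s+1}$ for $s=r-1,\dots,k$. For $s=r-1$ this is an equality. If it holds for $s$, then $\rho_{U_s}(l)\le\rho_s$. By (2.2), $\rho_{U_s}(l)=\theta\rho_{U_{s-1}}(l)+(1-\theta)\rho_s$ with $\theta>0$, so $\rho_{U_{s-1}}(l)\le\rho_s$. This proves the claim, and hence $\rho_{U_k}(l)\le m$.

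Thus $G=W_{U_k}-mA_{U_k}$ is nonnegative on $U_k$, nonpositive elsewhere, and zero at $\varphi(k)$. Conditioning on the first transition gives

$$G(l)=R(l)-m+\alpha\sum_{j\in U_k}p(l,j)G(j).$$

So $G$ solves (2.3), and (2.4) gives $\nu(\varphi(k))=\rho_k$. As $k$ was arbitrary, $\varphi$ is a Gittins order. ■

**Proof of Proposition 2.4.** Run the priority policy of $\varphi$, and fix a state $j$. By irreducibility, the arms in states ahead of $j$ leave that set of states in finite time. State $j$ is then played, while all arms which began behind $j$ are still in their initial states. Hence $x^\varphi_j>0$.

If $U$ is not a prefix, some $j\notin U$ is ahead of some $i\in U$. The preceding observation then gives $\Delta_U(x^\varphi)>0$. If $U$ is a nonempty proper prefix, then $\Delta_U(x^\varphi)=0$.

So exactly $n-1$ inequalities are tight at $x^\varphi$. Together with the equation for $\sum_ix_i$ they form a nonsingular triangular system. Thus the $x^\varphi$ are distinct nondegenerate vertices, and there are no other vertices. Every nonempty proper $U$ is a prefix of some order, and so defines a facet. Two vertices are adjacent exactly when they share $n-2$ facets, that is, when their orders differ by an adjacent interchange.

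Finally, (2.5) gives, for $x\in\mathbb X$,

$$R\cdot x-R\cdot x^\varphi=\sum_{k=1}^{n-1}(\rho_{k+1}-\rho_k)\,\Delta_{U_k}(x).$$

At the vertex obtained by interchanging positions $k$ and $k+1$, the slack $\Delta_{U_k}$ is positive and the other slacks in this sum vanish. So the change in reward has the sign of $\rho_{k+1}-\rho_k$. ■

**Proof of Lemma 3.2.** *Step 1: Arbitrary weights can be realized.* Consider chains in which gates are absorbing, a helper either stays or moves to a gate, and a client either stays or moves to a helper. Put

$$d_i=1-\alpha p(i,i),\qquad \beta(i,j)=\frac{\alpha p(i,j)}{d_j}\quad(j\ne i),\qquad \tilde z_U(i)=d_i\,z_{U+i}(i).$$

The vector $\tilde z_U(i)$ has slope $\rho_U(i)$. The chain never returns to a state it has left, so conditioning on the first transition gives

$$\tilde z_U(i)=(1,R(i))+\sum_{j\in U,\ j\ne i}\beta(i,j)\,\tilde z_U(j).\tag{A.1}$$

Any nonnegative weights $\beta$, from helpers to gates and from clients to helpers, arise in this way. Set $p(i,j)=\beta(i,j)d_j/\alpha$, first for helpers $i$ and then for clients, and put the remaining probability on the diagonal. As $\alpha\to1$, we have $d_j=O(1-\alpha)$ for gates, and hence also for helpers. So $p$ is a stochastic matrix when $\alpha$ is close enough to 1.

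*Step 2: Choice of rewards and weights.* Let $R(g_t)=Mt$. Then (a) holds exactly.

Let $R(h_t)=v_t(t+1)$, and give $h_t$ positive weights only on $g_1,\dots,g_t$. By (A.1), its rate is a weighted average of $R(h_t)$ and the rewards of those of these gates which lie in $U$. For $s=t,t-1,\dots,1$, choose $\beta(h_t,g_s)$ so that adding $g_s$ lowers the average from $v_t(s+1)$ to $v_t(s)$. This is possible because $Ms<v_t(s)<v_t(s+1)$. Then (b) holds exactly.

For $c\in C_e$, let $R(c)=0$. Let $\beta(c,h_t)=B^{t+1}$ when $t\equiv e\pmod2$, and $0$ otherwise. If $U$ contains no helper of this parity, the rate of $c$ is $0$. Otherwise the highest numbered such helper dominates (A.1) as $B\to\infty$. There are finitely many sets $U$, so (c) holds for large $B$.

*Step 3: Positivity.* Fix $B$, and then fix $\alpha$ as in Step 1. Rates are continuous in $p$. Mixing $p$ with a small multiple of the uniform matrix makes it positive and keeps all the errors below $\frac12$. ■
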